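# Permutation Randomization on Nonsmooth Nonconvex Optimization: A Sharp Dimension-Free Covering Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zidan, Jahin, Bao and Liu state that randomly permuting the coordinates of a gradient-based optimizer makes its iterates cover the domain, once the dimension $D$ and the number of iterations $T$ are large. Their statement is coordinatewise, gives no bounds, and fails without further hypotheses. We prove a corrected and stronger theorem for the same algorithm and for every objective.

The permuted iterates cover the central region of any given $k$-dimensional projection to accuracy $\varepsilon\sqrt k$, apart from an unavoidable drift along the all-ones direction. Each target is reached in about $(C/\varepsilon)^k$ iterations, independently of $D$. This holds when $D\ge Ck/\varepsilon$ and the optimizer's total movement from an evenly spaced vector is at most $\varepsilon^{3/2}\sqrt D/C$. All three bounds are optimal up to the constant $C$. The main step is a sharp small-ball lower bound for projections of a random permutation.

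## 1 Introduction

Randomness changes what is possible in nonsmooth nonconvex optimization. Randomized methods find Goldstein stationary points at a dimension-free rate [2]. Jordan et al. [3] showed that deterministic methods cannot, and Kornowski [4] and Ding and Yuan [5] showed that their cost is exponential in the dimension.

Global minimization of a general Lipschitz function is exponentially hard even with randomness [6, 7]. It becomes tractable when the objective depends on a few unknown directions. Existing methods exploit this through independent sampling [8] or random embeddings [9, 10].

Zhang et al. [1] proposed a more restricted source of randomness, which is to reorder the coordinates of the current iterate. Their main result, Theorem 4.3, asserts that intervals around the coordinates of the iterates, pooled over coordinates and time, cover the domain for large $D$ and $T$. It does not bound $D$, $T$ or the radii. It also does not show that several coordinates are ever correct simultaneously.

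Existing results on random permutations do not give a sharp version. The combinatorial central limit theorem [11, 12] applies only to projections with small coefficients. Its error bound is at best of order $D^{-1/2}$, so it detects an event of probability $\varepsilon^k$ only when $D\gtrsim\varepsilon^{-2k}$. Söze [13] reached the finer scale $1/D$ for $k=1$. That work and recent work on anti-concentration [14, 15] bound hitting probabilities from above, whereas covering requires bounds from below. Such lower bounds are classical for the uniform measure on a cube [16] and for random signs [17]. To our knowledge, the permutation version proved here is new.

*Our Contributions*:

1. **Limitations (Theorems 3.1 and 3.2).** A deterministic optimizer needs about $D$ queries even when the objective depends on one direction. The covering statement of [1] is false for any prescribed small radius.
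2. **Dimension-Free Covering (Theorem 4.2).** Under one hypothesis on the start and the movement of the optimizer, we recover the conclusion of [1] and extend it to arbitrary $k$-dimensional projections, with explicit $D$ and $T$.
3. **A Small-Ball Inequality (Theorem 4.3).** A random permutation hits each central target with probability at least $(\varepsilon/C)^k$ as soon as $D\ge Ck/\varepsilon$. No condition on the projection is needed.
4. **Optimality and Global Convergence (Theorem 4.4 and Corollary 4.5).** The bounds on time, dimension and movement are sharp. They give dimension-free global optimization for objectives of low effective dimension.

The proofs are in Appendices A and B.

## 2 Preliminaries

We consider
$$\min_{x\in I}f(x),\qquad I=[-1,1]^D,$$
where $f$ is Lipschitz and may be nonsmooth and nonconvex.

| Symbol | Definition |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm, or operator norm of a matrix |
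| $B(x,\delta)$ | closed cube with center $x$ and radius $\delta$ |
| $x^\uparrow$ | the entries of $x$ in increasing order |
| $v$ | the evenly spaced vector, $v_i=(2i-1-D)/D$ |
| $\mathbf 1$, $V$ | the all-ones vector and its orthogonal complement |
| $\Pi_E$ | orthogonal projection onto a subspace $E$ |
| $\mathcal R$ | a uniformly random permutation of coordinates |

**Definition 2.1** (*Permutation-Randomized Optimizer*). Fix $x_0\in I$. In round $t\ge1$, an optimizer $\mathcal G$ computes $y_t\in I$ from $f$ and the history. Then $x_t=\mathcal R_ty_t$, where $\mathcal R_t$ is a fresh independent copy of $\mathcal R$.

A round may be one step of projected gradient descent or Adam. It may also be a whole run until the gradient stalls, as in Algorithm 1 of [1].

**Assumption 2.1** (*Movement Budget*). There is a number $\Lambda$ such that, almost surely,
$$\|x_0^\uparrow-v\|+\sum_{t=1}^T\|y_t-x_{t-1}\|\le\Lambda .$$

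The jumps made by the permutations are not counted. Projected subgradient descent from $v$, with step size $\alpha$ on an $L$-Lipschitz function, has $\Lambda=\alpha LT$. A uniformly random start satisfies $\mathbb E\|x_0^\uparrow-v\|^2\le1$, so it adds only a constant.

**Definition 2.2** (*Central Targets*). Fix $\rho\in[1/2,1)$ and $M\ge1$, and let
$$Z_k=\{z\in V:\ \|z\|_\infty\le\rho,\ \|z\|\le M\sqrt k\}.$$

The constants $C$, $C_0$ and $C_1$ below depend only on $\rho$ and $M$.

## 3 The Limitations of Determinism and of Unrestricted Permutation

The first theorem is the standard resisting-oracle argument [6, 3], adapted to our function class.

**Theorem 3.1** (Limitation without Randomization). *Consider a deterministic optimizer that sees $f$ only through local information at its query points, and let $T\le D-k-1$. There are a matrix $A\in\mathbb R^{k\times D}$ with orthonormal rows and $A\mathbf 1=0$, and a 1-Lipschitz function $g$, such that $f(x)=g(Ax)$ has a global minimizer in $Z_k$ and the first $T$ queries all have value $\min f+\sqrt k/4$.*

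Permutation alone does not guarantee covering either.

**Theorem 3.2** (A Hypothesis Is Necessary). *For every $D$ there is a Lipschitz, nonsmooth, nonconvex $f$ on $I$ with unique minimizer $-\frac12\mathbf 1$ and the following property. Permutation-randomized gradient descent, with step sizes at most $1/2$ and any start in $[1/4,1]^D$, never leaves $[1/4,1]^D$.*

Thus Theorem 4.3 of [1] fails for radii below $3/4$, however large $D$ and $T$ are. With unrestricted radii it is trivially true. Assumption 2.1 supplies the missing hypothesis.

## 4 Theoretical Analyses on Covering by Permutations

We use the following published results.

**Lemma 4.1.**

(a) (Permutohedron volume [18].) *The convex hull of the permutations of $(1,\dots,n)$ has $n^{n-2}$ times the $(n-1)$-volume of the parallelepiped spanned by the vectors $e_{j+1}-e_j$.*

(b) (Hardy [19].) *For real $a_i$, $\ \sum_j\big(\frac1j\sum_{i\le j}a_i\big)^2\le4\sum_ia_i^2$.*

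(c) (Šidák [20].) *A centered Gaussian vector $\theta$ satisfies $\mathbb P(\|\theta\|_\infty\le s)\ge\prod_i\mathbb P(|\theta_i|\le s)$.*

(d) (Negative association [21].) *Let $Y$ be a uniform permutation of a fixed vector. If the functions $\phi_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_i\phi_i(Y_i)\le\prod_i\mathbb E\phi_i(Y_i)$.*

(e) (Dvoretzky–Kiefer–Wolfowitz–Massart [22].) *The empirical distribution function of $D$ i.i.d. samples differs from the true one by more than $s$ in supremum norm with probability at most $2e^{-2Ds^2}$.*

Our main result follows.

**Theorem 4.2** (Covering by a Permutation-Randomized Optimizer). *There is a constant $C$ with the following property. Let $k\ge1$ and $0<\varepsilon\le1$. Take any objective and any optimizer satisfying Assumption 2.1, and suppose that*
$$D\ge\frac{Ck}{\varepsilon},\qquad \Lambda\le\frac{\varepsilon^{3/2}\sqrt D}{C}.\tag{1}$$
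*Write $q_n=\exp(-T(\varepsilon/C)^n)$. Then 1), 2) and 3) hold.*

*1) Let $A\in\mathbb R^{k\times D}$ satisfy $\|A\|\le1$, and put $r=\varepsilon\sqrt k+\Lambda\|A\mathbf 1\|/\sqrt D$. For each $z\in Z_k$, with probability at least $1-q_k$,*
$$\min_{1\le t\le T}\|A(x_t-z)\|\le r.\tag{2}$$
*With probability at least $1-(C/\varepsilon)^kq_k$, inequality (2) holds for all $z\in Z_k$ simultaneously.*

*2) For each set $J$ of $k$ coordinates, with probability at least $1-(C/\varepsilon)^kq_k$,*
$$[-1,1]^k\subseteq\bigcup_{t=1}^TB\big((x_t)_J,\varepsilon\big).$$

*3) There is a set $\mathcal E\subseteq I$, depending only on $D$ and $\varepsilon$, with $\operatorname{vol}(\mathcal E)/\operatorname{vol}(I)\le2e^{-\varepsilon^2D/128}$, such that with probability at least $1-(C/\varepsilon)^Dq_D$,*
$$I\subseteq\mathcal E\cup\bigcup_{t=1}^TB(x_t,\varepsilon).$$

Part 2) with $k=1$ already gives the coordinatewise covering asserted in [1]. Parts 2) and 3) are elementary, and the substance lies in part 1).

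For example, run projected subgradient descent from $v$ with any constant step size $\alpha$. Choose $T$ as a function of $k$, $\varepsilon$ and the failure probability. Parts 1) and 2) then hold for every $L$-Lipschitz objective once
$$D\ge\max\{Ck/\varepsilon,\ (C\alpha LT)^2/\varepsilon^3\}.$$
Part 3) needs exponentially many rounds, so it is useful only with summable or very small steps. Its exceptional set cannot be dropped, because every iterate has a coordinate near $1$ and so stays away from the center.

The second term in $r$ appears because permutations conserve the sum of the coordinates. It vanishes if $A\mathbf 1=0$. It is at most $\varepsilon\sqrt k$ if $\|A\mathbf 1\|\le\sqrt{k/\varepsilon}$, which includes all coordinate projections.

Part 1) rests on the following inequality.

**Theorem 4.3** (Small-Ball Lower Bound for Permutations). *There is $C_0\ge1$ such that, for every $A\in\mathbb R^{k\times D}$ with $\|A\|\le1$, every $z\in Z_k$ and every $\varepsilon\in[C_0k/D,1]$,*
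$$\mathbb P\big(\|A(\mathcal Rv-z)\|\le\varepsilon\sqrt k\big)\ge(\varepsilon/C_0)^k .$$

The proof assigns weights to the $k$-dimensional faces of the permutohedron. A convexity argument shows that the faces projecting over a central target have total weight at least $C^{-k}$. The Cauchy–Binet formula shows that each vertex accounts for little of this weight. Hence many vertices project near the target.

Several ingredients have antecedents. Writing a distribution as the law of $\nabla H(U)$, where $U$ has density proportional to $e^{-H}$, is the moment-measure construction [23], whose averaged Hessian was studied by Fathi [24]. Densities with independent exponential gaps occur in rank-based diffusions [25]. Selecting faces over a projection by a linear functional comes from the theory of fiber polytopes [26].

**Theorem 4.4** (Optimality of the Three Bounds). *Let $D\ge2k$ and $\varepsilon\le1/4$, and let $A$ select the first $k$ coordinates. Call $z$ reached if $\|A(x_t-z)\|\le\varepsilon\sqrt k$ for some $1\le t\le T$.*

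*1) For any random sequence of $T$ iterates, some $z\in Z_k$ is reached with probability at most $T(5\varepsilon)^k$.*

*2) If $D<3k/(16\varepsilon)$ and $y_t=x_{t-1}$ for all $t$, then for every start $x_0$ some $z\in Z_k$ is never reached.*

*3) If $D\ge1/\varepsilon$ is even, there is a Lipschitz objective on which subgradient descent from $v$ has budget $\Lambda\le4\varepsilon^{3/2}\sqrt D$ and never reaches $z=0$.*

**Corollary 4.5** (Dimension-Free Global Optimization). *Let $f(x)=g(Ax)$, where $g$ is $L$-Lipschitz and $A\in\mathbb R^{k\times D}$ has $\|A\|\le1$. Suppose that $f$ has a global minimizer in $Z_k$, and that Assumption 2.1 and (1) hold. If $T\ge(C/\varepsilon)^k\log(1/\beta)$, then with probability at least $1-\beta$,*
$$\min_{t\le T}f(x_t)-\min_If\le Lr .$$

This is (2) applied to the minimizer. The optimizer does not need to know $A$. The number of rounds is independent of $D$, which Theorem 3.1 rules out for deterministic methods.

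## 5 Conclusion

Permutation randomization reaches the central targets of every low-dimensional projection as fast as any sampling scheme can, up to the constant in $(C/\varepsilon)^k$. The required dimension is of order $k/\varepsilon$, and the tolerated movement is of order $\varepsilon^{3/2}\sqrt D$. The results are theoretical and the constants are not optimized. We do not claim convergence of the last iterate, or global convergence for every Lipschitz objective. Sharp thresholds for starting vectors far from evenly spaced remain to be found.

## Appendix A

**Proof of Theorem 3.1.** Run the optimizer on the constant function $\sqrt k/4$, and let $x_1,\dots,x_T$ be its queries. Choose a $k$-dimensional subspace $E$ orthogonal to these points and to $\mathbf 1$. Let the rows of $A$ be an orthonormal basis of $E$.

A vertex $w$ of the polytope $E\cap I$ has at least $k$ coordinates equal to $\pm1$, so $\|w\|\ge\sqrt k$. Hence $z=\sqrt k\,w/(2\|w\|)$ lies in $Z_k$. Put
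$$f(x)=\min\{\|A(x-z)\|,\ \sqrt k/4\}.$$
Since $\|A(x_t-z)\|=\sqrt k/2$, this function equals $\sqrt k/4$ near every $x_t$. The optimizer therefore makes the same queries on $f$, while $f(z)=0$. ∎

**Proof of Theorem 3.2.** Let $f(x)=\sum_i\phi(x_i)$, where
$$\phi(s)=\min\{|s+\tfrac12|,\ \tfrac14+(s-\tfrac12)^2\}.$$
The unique minimizer of $\phi$ is $-1/2$. On $[1/4,1]$ the second branch is strictly smaller than the first. A gradient step therefore replaces a coordinate $s\in[1/4,1]$ by $(1-2\alpha)s+\alpha$, a convex combination of $s$ and $1/2$. Both this step and every permutation preserve $[1/4,1]^D$. ∎

## Appendix B

### B.1 A density attached to the permutohedron

Let $\mathcal P\subset V$ be the convex hull of the permutations of $v$. For $u,z\in V$, put
$$H(u)=\max_{x\in\mathcal P}\langle x,u\rangle,\qquad H_z(u)=H(u)-\langle z,u\rangle .$$
Let $U$ have density $p=e^{-H}/\int_Ve^{-H}$ on $V$. Its mean is a permutation-invariant vector in $V$, so $\mathbb EU=0$.

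For a permutation $\sigma$ and $1\le j<D$, let $b_j=e_{\sigma(j+1)}-e_{\sigma(j)}$ and $g_j(u)=\langle b_j,u\rangle$. The $g_j$ are linear coordinates on $V$. The cones $\mathcal C_\sigma=\{u\in V:g_j(u)\ge0\text{ for all }j\}$ tile $V$. Summation by parts gives, for $z\in V$,
$$\langle z,u\rangle=\sum_j\eta_jg_j(u),\qquad \eta_j=\sum_{i>j}z_{\sigma(i)}=-\sum_{i\le j}z_{\sigma(i)}.\tag{B1}$$

On $\mathcal C_\sigma$, the maximum defining $H$ is attained at the vertex $v^\sigma$ given by $v^\sigma_{\sigma(i)}=v_i$. Hence on this cone
$$H(u)=\sum_js_jg_j(u),\qquad s_j=\frac{j(D-j)}D .\tag{B2}$$
Each cone has probability $1/D!$. Given $U\in\mathcal C_\sigma$, the $g_j(U)$ are independent exponential variables with rates $s_j$.

**Lemma B.1.** *Let $0<\gamma<1$, and let $z\in V$ satisfy $\|z\|_\infty\le1-\gamma$ and $\|z\|^2\le\gamma D/32$. Then $H_z\ge\gamma H/2$, and*
$$\log\mathbb Ee^{\langle z,U\rangle}\le18\|z\|^2/\gamma .$$
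*Moreover, $\mathbb E\langle a,U\rangle^2\le72$ for every unit vector $a\in V$.*

**Proof.** Fix $\sigma$, and set $r_j=\eta_j/s_j$ and $n=\min(j,D-j)$. If $n\le\gamma D/2$, then
$$|r_j|\le\frac{1-\gamma}{1-n/D}\le1-\frac\gamma2 .$$
Otherwise $|\eta_j|\le\sqrt n\|z\|$ and $s_j\ge n/2$ give $|r_j|\le2\|z\|/\sqrt n\le1/2$. So $|r_j|\le1-\gamma/2$ in both cases, and (B1) and (B2) give $H_z\ge\gamma H/2$.

In this range $-\log(1-r_j)\le r_j+r_j^2/\gamma$. Also $r_j=\eta_j/j+\eta_j/(D-j)$, so Hardy's inequality, applied from each end, gives $\sum_jr_j^2\le16\|z\|^2$. Therefore
$$\mathbb E\big[e^{\langle z,U\rangle}\mid U\in\mathcal C_\sigma\big]=\prod_j\frac1{1-r_j}\le\exp\Big(\frac{16\|z\|^2}\gamma+\sum_jr_j\Big).\tag{B3}$$

To average over $\sigma$, let $\ell_1,\dots,\ell_D$ be independent logistic variables, with distribution function $\Psi(s)=1/(1+e^{-s})$. Since $\Psi'=\Psi(1-\Psi)$, the expected gap between their $j$th and $(j+1)$st order statistics is
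$$\binom Dj\int_{\mathbb R}\Psi^j(1-\Psi)^{D-j}\,ds=\binom Dj\int_0^1w^{j-1}(1-w)^{D-j-1}\,dw=\frac1{s_j}.$$
The order statistics are independent of the ordering. By (B1), $\sum_jr_j$ is therefore the conditional expectation of $\langle z,\ell\rangle$ given that $\ell$ has ordering $\sigma$. Jensen's inequality gives
$$\mathbb E_\sigma e^{\sum_jr_j}\le\mathbb Ee^{\langle z,\ell\rangle}=\prod_i\frac{\pi z_i}{\sin\pi z_i}=\prod_i\prod_{n\ge1}\Big(1-\frac{z_i^2}{n^2}\Big)^{-1}\le e^{2\|z\|^2/\gamma},$$
where the last step uses $1-z_i^2\ge\gamma$. Together with (B3), this proves the exponential bound.

For the variance bound, take $\gamma=1/2$ and $z=sa$, and let $s\to0$. ∎

### B.2 Weighted faces

Fix a subspace $E\subset V$ of dimension $k$, where $1\le k\le D-2$, and let $W=V\cap E^\perp$. For a face $F$ of $\mathcal P$, let $N_F\subset V$ be its normal cone. It has dimension $D-1-\dim F$.

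If $\dim F=k$, let $\kappa_F$ be the absolute Jacobian of $\Pi_E$ on the direction space of $F$. This is also the absolute Jacobian of $\Pi_W$ on the span of $N_F$, because complementary minors of an orthogonal matrix have equal absolute value. For $\zeta\in E$, define
$$m(\zeta)=\sum_{\dim F=k,\ \zeta\in\Pi_EF}\kappa_F\int_{N_F}p,$$
where the integrals are with respect to $(D-1-k)$-dimensional volume.

**Lemma B.2** (Lower Bound on the Weight). *Let $0<\gamma<1/2$, and let $z\in V$ satisfy $\|z\|_\infty\le1-2\gamma$ and $\|z\|^2\le\gamma D/128$. Unless $\Pi_Ez$ lies in a fixed null subset of $E$,*
$$m(\Pi_Ez)\ge\exp\big(-144(k+\|z\|^2)/\gamma^2\big).$$

**Proof.** The null set is the union of those projections $\Pi_EF$ that have dimension below $k$. Put $z'=(1+\gamma)z$. Lemma B.1 applies to $z$ and to $z'$, so $H_z$ and $H_{z'}$ are coercive. For $u\in V$, let $u^*$ be the minimizer of $H_z$ on $u+E$ that has least norm. It depends only on $\Pi_Wu$.

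*Step 1: the minimizers lie in normal cones of $k$-faces.* The subdifferential $\partial H(u^*)$ is the face $F$ of $\mathcal P$ that maximizes $\langle u^*,\cdot\rangle$, and $u^*\in N_F$. Optimality along $E$ gives $\Pi_Ez\in\Pi_EF$. Hence $\Pi_EF$ has dimension $k$.

If $\dim F>k$, then $\Pi_Wu$ lies in $\Pi_WN_F$, which is a null subset of $W$. So for almost every $u\in W$ we have $\dim F=k$ and $\kappa_F>0$. Changing variables on each normal cone gives
$$m(\Pi_Ez)\ge\int_Wp(u^*)\,du .$$

*Step 2: Jensen's inequality.* Let $\varphi$ be the standard Gaussian density on $E$. By Fubini's theorem,
$$\int_Wp(u^*)\,du=\int_Vp(u^*)\varphi(\Pi_Eu)\,du=\mathbb E\big[e^{H(U)-H(U^*)}\varphi(\Pi_EU)\big].$$
Lemma B.1 gives $\mathbb E\|\Pi_EU\|^2\le72k$, so $\mathbb E\log\varphi(\Pi_EU)\ge-37k$. Thus
$$\log m(\Pi_Ez)\ge-37k-\mathbb E\,[H(U^*)-H(U)].\tag{B4}$$

*Step 3: the cost of moving to the minimizer.* Let $\Delta(u)=H_{z'}(u)-\min_{u+E}H_{z'}$. The inequality $H_z(u^*)\le H_z(u)$ gives both
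$$H(u^*)-H(u)\le\langle z,u^*-u\rangle$$
and
$$\Delta(u)\ge H_{z'}(u)-H_{z'}(u^*)\ge\gamma\langle z,u^*-u\rangle .$$
Hence $H(u^*)-H(u)\le\Delta(u)/\gamma$.

On each translate of $E$, the function $\Delta$ is convex and vanishes at some point $u_1$. So $\Delta((u+u_1)/2)\le\Delta(u)/2$, and $\int e^{-\Delta/2}\le2^k\int e^{-\Delta}$ over that translate. Multiplying by $\exp(-\min_{u+E}H_{z'})$ and integrating over $W$ gives
$$\mathbb E\,e^{\langle z',U\rangle+\Delta(U)/2}\le2^k\,\mathbb E\,e^{\langle z',U\rangle}.$$
By Jensen's inequality, $\mathbb EU=0$ and Lemma B.1,
$$\mathbb E\Delta(U)\le2k\log2+36\|z'\|^2/\gamma\le2k+144\|z\|^2/\gamma .$$
Substituting into (B4) proves the lemma. ∎

**Lemma B.3** (Charging Faces to Vertices). *For every Borel set $\Omega\subset E$,*
$$\int_\Omega m\le(2e)^k\;\mathbb P\big(\operatorname{dist}(\Pi_E\mathcal Rv,\Omega)\le3k^{3/2}/D\big).$$

**Proof.** Put $\omega(F)=\kappa_F^2\operatorname{vol}_k(F)\int_{N_F}p$. Since $\operatorname{vol}_k(\Pi_EF)=\kappa_F\operatorname{vol}_k(F)$,
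$$\int_\Omega m\le\sum_{\dim F=k,\ \Pi_EF\cap\Omega\ne\emptyset}\omega(F).\tag{B5}$$

We use the standard description of the faces of the permutohedron. The $k$-faces containing $v^\sigma$ correspond to the $k$-element sets $S\subset\{1,\dots,D-1\}$. The face $F$ has direction space $\operatorname{span}(b_j:j\in S)$ and normal cone $\{u\in\mathcal C_\sigma:g_j(u)=0\text{ for }j\in S\}$.

Joining $j$ to $j+1$ for each $j\in S$ splits $\{1,\dots,D\}$ into blocks of sizes $n_i$, with $\sum_i(n_i-1)=k$. The face is an orthogonal product of permutohedra of orders $n_i$, each scaled by $2/D$. It has $\prod_in_i!$ vertices, and
$$\operatorname{diam}(F)^2\le\frac4{D^2}\sum_in_i(n_i-1)^2\le\frac{8k^3}{D^2}.\tag{B6}$$

Let $b_S$ be the matrix with columns $b_j$ for $j\in S$, and let $\Gamma=\det(b_S^\top b_S)$. Let the rows of $Q$ be an orthonormal basis of $E$. Then
$$\kappa_F^2=\frac{\det(Qb_S)^2}\Gamma,\qquad \operatorname{vol}_k(F)=\sqrt\Gamma\Big(\frac2D\Big)^k\prod_in_i^{n_i-2},\qquad \int_{N_F}p=\frac{\sqrt\Gamma}{D!}\prod_{j\in S}s_j .$$
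The second formula is Lemma 4.1(a). For the third, the linear map $(g_j)_{j\in S}$ has normal Jacobian $\sqrt\Gamma$. By (B2), it sends the restriction of $p$ to $\mathcal C_\sigma$ to a measure whose density at $0$ is $\prod_{j\in S}s_j/D!$.

We have $2s_j/D\le1/2$ and $n^{n-2}\le e^{n-1}n!$. Multiplying the three formulas therefore gives
$$\frac{\omega(F)}{\prod_in_i!}\le\frac{(e/2)^k}{D!}\det(Qb_S)^2 .$$
Divide $\omega(F)$ equally among the vertices of $F$. The matrix $\sum_jb_jb_j^\top$ is the Laplacian of a path and has norm at most $4$. By the Cauchy–Binet formula,
$$\sum_{|S|=k}\det(Qb_S)^2=\det\Big(Q\sum_jb_jb_j^\top Q^\top\Big)\le4^k .$$
So each vertex receives at most $(2e)^k/D!$ in total. By (B6), every vertex of a face counted in (B5) projects to within $3k^{3/2}/D$ of $\Omega$. Since $\mathcal Rv$ is uniform on the $D!$ vertices, the lemma follows. ∎

### B.3 Proof of Theorem 4.3

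Choose a $k$-dimensional subspace $E\subset V$ containing the projections onto $V$ of the rows of $A$. For $x\in V$ we have $Ax=A\Pi_Ex$, so $\|Ax\|\le\|\Pi_Ex\|$. Since $\mathcal Rv-z\in V$, it suffices to prove the theorem with $\Pi_E$ in place of $A$.

Let $K=\{w\in E:\|w\|_\infty\le1,\ \|w\|\le\sqrt k\}$. We first show that $\operatorname{vol}_k(K)\ge4^{-k}$. Let $\theta$ be a standard Gaussian vector in $E$. Its coordinates in $\mathbb R^D$ have variances $\tau_i\le1$, with $\sum_i\tau_i=k$. The inequalities of Šidák and Chebyshev give
$$\mathbb P(\|\theta\|_\infty\le4)\ge\prod_i(1-\tau_i/16)\ge e^{-k/8}.$$
Also
$$\mathbb P(\|\theta\|>4\sqrt k)\le e^{-4k}\,\mathbb Ee^{\|\theta\|^2/4}=2^{k/2}e^{-4k}\le\tfrac12e^{-k/8}.$$
The Gaussian density is at most $(2\pi)^{-k/2}$, so $\operatorname{vol}_k(4K)\ge\frac12(2\pi)^{k/2}e^{-k/8}\ge1$.

Now put $\gamma=(1-\rho)/3$ and $\Omega=\Pi_Ez+\gamma\varepsilon K$. For $w\in K$, the vector $z+\gamma\varepsilon w$ has supremum norm at most $1-2\gamma$ and Euclidean norm at most $(M+1)\sqrt k$. Since $D\ge C_0k$, Lemma B.2 applies to it when $C_0$ is large. Hence
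$$\int_\Omega m\ge\Big(\frac{\gamma\varepsilon}4\Big)^k\exp\Big(-\frac{144\,(1+(M+1)^2)\,k}{\gamma^2}\Big)=\Big(\frac\varepsilon{C_1}\Big)^k,$$
where the equality defines $C_1$. By Lemma B.3, with probability at least $(\varepsilon/(2eC_1))^k$,
$$\|\Pi_E(\mathcal Rv-z)\|\le\gamma\varepsilon\sqrt k+3k^{3/2}/D .$$
The right side is at most $\varepsilon\sqrt k$ when $D\ge6k/\varepsilon$. Taking $C_0$ large enough completes the proof. ∎

### B.4 The effect of the optimizer

**Lemma B.4.** *Let $0<h<1$ and $y\in I$. Suppose that $\xi=y^\uparrow-v$ satisfies $\|\xi\|^2\le h^3D/16$. Then $\|\xi\|_\infty\le h$. If $\bar\xi$ is the mean entry of $\xi$ and $A\in\mathbb R^{k\times D}$ has $\|A\|\le1$, then*
$$\mathbb P\big(\|A\mathcal R(\xi-\bar\xi\mathbf 1)\|>36h\sqrt k\big)\le(28h^2)^k .$$

**Proof.** Suppose $\xi_j=s>0$. Since $y^\uparrow_j\le1$, we have $D-j\ge(sD-1)/2$, and hence $j+\lfloor sD/4\rfloor\le D$. Since $y^\uparrow$ is increasing,
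$$\xi_{j+i}\ge s-2i/D\ge s/2\qquad\text{for }0\le i\le\lfloor sD/4\rfloor .$$
Thus $\|\xi\|^2\ge s^3D/16$, and so $s\le h$. Negative entries are handled symmetrically.

Let $Y=\mathcal R(\xi-\bar\xi\mathbf 1)$. Its entries are centered, bounded by $2h$, and have variance at most $h^3/16$. Fix $a\in\mathbb R^D$ with $\|a\|\le1$. At most $k$ indices have $|a_i|>k^{-1/2}$, and together they contribute at most $2h\sqrt k$ to $\langle a,Y\rangle$.

Split the other indices into two classes by the sign of $a_i$. Let $\Sigma$ be the sum of $a_iY_i$ over one class, and put $\lambda=\sqrt k\log(1/h)/(4h)$. On this class $e^{|\lambda a_iY_i|}\le h^{-1/2}$. Lemma 4.1(d) and the inequality $e^s\le1+s+s^2e^{|s|}/2$ give
$$\log\mathbb Ee^{\lambda\Sigma}\le\frac{\lambda^2}2\cdot\frac{h^3}{16}\cdot h^{-1/2}=\frac{k\sqrt h\,\log^2(1/h)}{512}\le k .$$
Markov's inequality gives $\mathbb P(\Sigma>8h\sqrt k)\le(eh^2)^k$. Consequently
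$$\mathbb P(\langle a,Y\rangle>18h\sqrt k)\le2(eh^2)^k .$$

Take a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points $\theta$. Then $\|AY\|\le2\max_\theta\langle A^\top\theta,Y\rangle$. A union bound gives failure probability at most $2(5eh^2)^k\le(28h^2)^k$. ∎

### B.5 Proof of Theorem 4.2

Put $h=\varepsilon/(224C_0)$. For $C$ large, (1) implies $\Lambda^2\le h^3D/16$ and $D\ge16C_0k/\varepsilon$.

Sorting is 1-Lipschitz in the Euclidean norm, and $x_t^\uparrow=y_t^\uparrow$. Assumption 2.1 therefore gives $\|y_t^\uparrow-v\|\le\Lambda$ for all $t\le T$, so Lemma B.4 applies to every $y_t$.

We condition on the history up to the choice of $y_t$, and write $\xi=y_t^\uparrow-v$. Then $x_t$ has the law of $\mathcal Rv+\mathcal R\xi$. An event of conditional probability at least $a$ in every round is missed in all $T$ rounds with probability at most $e^{-aT}$.

*Part 1).* We have $|\bar\xi|\le\Lambda/\sqrt D$ and
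$$A(\mathcal Rv+\mathcal R\xi-z)=A(\mathcal Rv-z)+A\mathcal R(\xi-\bar\xi\mathbf 1)+\bar\xi A\mathbf 1 .$$
Apply Theorem 4.3 with $\varepsilon/4$ to the first term and Lemma B.4 to the second. Since $36h\le\varepsilon/4$, the event $\|A(x_t-z)\|\le r-\varepsilon\sqrt k/2$ has conditional probability at least
$$\Big(\frac\varepsilon{4C_0}\Big)^k-(28h^2)^k\ge\Big(\frac\varepsilon{8C_0}\Big)^k .$$
This proves the claim for one target. The set $AZ_k$ contains an $(\varepsilon\sqrt k/2)$-net of itself with at most $(1+4M/\varepsilon)^k$ points. A union bound over this net proves the simultaneous claim.

*Part 2).* Every point of $[-1,1]$ is within $\varepsilon/4$ of at least $\lfloor\varepsilon D/8\rfloor$ entries of $v$. Since $\|\xi\|_\infty\le h$, it is within $\varepsilon/2$ of at least as many entries of $y_t$. Reveal the coordinates in $J$ one at a time. For any target in $[-1,1]^k$, all of them land within $\varepsilon/2$ of their target values with conditional probability at least
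$$\Big(\frac{\varepsilon D/8-k}D\Big)^k\ge\Big(\frac\varepsilon{16}\Big)^k .$$
A union bound over a grid of $\lceil2/\varepsilon\rceil^k$ targets proves the claim.

*Part 3).* Let $\mathcal E=\{z\in I:\|z^\uparrow-v\|_\infty>\varepsilon/8\}$. For $z\in\mathcal E$, the empirical distribution function of the entries of $z$ differs from the uniform one by more than $\varepsilon/16$. Lemma 4.1(e) gives the volume bound.

Fix $z\in I\setminus\mathcal E$. Partition $[-1,1]$ into $n=\lceil16/\varepsilon\rceil$ equal intervals, and group the ranks $i$ by the interval containing $v_i$. Consider the event that every position receives an entry of $y_t$ whose rank is in the same group as the rank of that position in $z$. Its probability is the reciprocal of a multinomial coefficient with $n$ classes, so it is at least $n^{-D}$. On this event,
$$\|x_t-z\|_\infty\le h+\varepsilon/8+\varepsilon/8\le\varepsilon/2 .$$
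The set $I\setminus\mathcal E$ contains an $(\varepsilon/2)$-net of itself in the supremum norm with at most $(5/\varepsilon)^D$ points. A union bound completes the proof. ∎

### B.6 Proof of Theorem 4.4

For $w\in[-1/2,1/2]^k$, the vector $(w,-w,0,\dots,0)$ lies in $Z_k$. Hence $AZ_k\supseteq[-1/2,1/2]^k$.

*Part 1).* A ball of radius $\varepsilon\sqrt k$ in $\mathbb R^k$ has volume at most $(\sqrt{2\pi e}\,\varepsilon)^k\le(5\varepsilon)^k$. The probability of reaching $w$, averaged over $w\in[-1/2,1/2]^k$, is therefore at most $T(5\varepsilon)^k$.

*Part 2).* Every iterate is a permutation of $x_0$. If some permutation reaches $w=(\tau,\dots,\tau)$, then at least $3k/4$ entries of $x_0$ lie within $2\varepsilon$ of $\tau$. If this held for all $\tau\in[-1/2,1/2]$, integrating over $\tau$ would give $4\varepsilon D\ge3k/4$. This contradicts the hypothesis.

*Part 3).* Let $f(x)=\sum_i\max\{2\varepsilon-|x_i|,0\}$. Use step size $2\varepsilon$, and take the subgradient component $0$ when $|x_i|=2\varepsilon$. Since $D$ is even, $v$ has no zero entry. At most $2\varepsilon D+1\le3\varepsilon D$ of its entries lie in $(-2\varepsilon,2\varepsilon)$.

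The first step moves each of these entries outward by $2\varepsilon$, and all later steps are zero. So we may take $\Lambda=2\varepsilon\sqrt{3\varepsilon D}\le4\varepsilon^{3/2}\sqrt D$. For $t\ge1$, every entry of $x_t$ has absolute value at least $2\varepsilon$. Hence $\|Ax_t\|\ge2\varepsilon\sqrt k$, and $z=0$ is never reached. ∎
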